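# Ordering Data Augmentations for Stochastic Weight Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Averaging the weights along one run of SGD on augmented data makes a network more equivariant. With random augmentations, the remaining non-equivariant loss decays like $1/T$ in the length $T$ of the averaging window. We ask how much can be gained by choosing the order of the augmentations. For every finite group $G$ and smooth, strongly convex losses, we show that the optimal decay is exponential, and we determine its exponent. Suppose that one step contracts by a factor $q$. Up to polynomial factors, the smallest worst-case distance to the equivariant subspace after $S$ steps is $q^{S/(1+|G|(d-1))}$ for stochastic weight averaging, where $d$ is the least number of generators of $G$. With arbitrary averaging weights it is $q^{S/\iota}$, where $\iota$ is the least index of a cyclic subgroup. A window of fixed length can become exactly equivariant in the limit if and only if $G$ is cyclic. The optimal orders are explicit and use neither the data nor the action of $G$ on the weights. Their guarantees extend to non-convex losses near a non-degenerate equivariant minimum.

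## 1 Introduction

A symmetry of a learning task can be built into the architecture, or it can be taught through transformed copies of the training data. The second route works with any architecture, but a single trained network is only approximately equivariant. The mean of an infinite ensemble is exactly equivariant [2, 3], at the price of many training runs.

Huang, Flinth and Gerken [1] proposed to replace the ensemble by stochastic weight averaging (SWA) [4] along one run. They model SGD near an equivariant minimum by an Ornstein–Uhlenbeck process, and find that averaging for a time $T$ reduces the non-equivariant loss by a factor of order $T$. They also point out that the action of the group on the weights is selected by training. Projecting onto the equivariant subspace would require identifying that action, whereas averaging does not.

The rate $1/T$ comes from random sampling. However, the order of the augmentations is ours to choose. This raises a question which, to our knowledge, has not been considered:

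*How equivariant can the weight average of a single run be made by ordering the augmentations?*

Using all augmentations equally often is not enough, because SGD steps do not commute. An iterate remembers the batch seen $k$ steps earlier with strength up to $q^k$. We show that what must be symmetric is the distribution of the *words* formed by the last $k$ batches. The answer then depends on two invariants of the group,

$$\chi=|G|(d-1),\qquad \iota=\min_{s\in G}\,[G:\langle s\rangle],$$

where $d$ is the least number of generators of $G$.

This paper makes three contributions.

- We determine the worst-case equivariance error of every schedule and every weighting, up to polynomial factors, from its word statistics (Proposition 4.3). No quadratic or diffusion approximation is made.
- We find the optimal exponents (Theorem 4.9 and Corollary 4.10). Reducing the error by a factor $q$ costs $1+\chi$ steps with SWA and $\iota$ steps with arbitrary weights. The lower bounds allow randomized schedules and, in the second case, negative weights.
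- We extend the upper bounds to non-convex losses in the local regime of [1] (Proposition 4.11). We also show that the obstruction for non-cyclic groups occurs for almost every quadratic problem on sufficiently many copies of the regular representation (Proposition 4.12).

## 2 Related Work

**Equivariance from augmentation and averaging.** The closest work is [1], whose equivariant subspace and error measure we adopt. Klintebäck, Ortner and Silberman [5] show that augmenting polynomial least squares by a quadrature rule gives an exactly invariant minimizer, while random augmentation converges at the square-root rate. Tahmasebi and Weber study how many group elements are needed to symmetrize a function [6], as well as sparse augmentation in optimization [7]. Dong, Flinth and Gerken [8] symmetrize parameters using a chosen action on the weights. Our problem concerns the order in which one trajectory visits the augmentations, when that action is unknown.

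**Ordering of examples.** Jordan [9] found empirically that flipping each image in alternate epochs speeds up training. With the data order frozen, this is our schedule for $G=C_2$. Lu, Meng and De Sa [10] obtain improved polynomial optimization rates from quasi-Monte Carlo augmentation. Rajput, Lee and Papailiopoulos [11] show that problem-dependent orders can converge exponentially in one dimension, but not in general. Distance to the equivariant subspace behaves differently: one order gives exponential decay for all problems in our class, in all dimensions.

**Symmetry on average.** In equivariant dynamics, the symmetries that act on a periodic orbit by time shifts form a cyclic group modulo the pointwise symmetries [12]. Attractors with larger symmetry groups can be built from Eulerian graphs [13]. These facts are qualitative precedents for our cyclic dichotomy and for our use of Euler circuits.

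**Combinatorics on words.** Lemma 4.4 applies Schreier's spanning-tree argument [14] to Rauzy graphs. It is akin to Tijdeman's bound $(d-1)k+1$ on the number of length-$k$ factors of a word with $d$ rationally independent letter frequencies [15]. Fundamental groups of Rauzy graphs are used in [16], and the blocks in Lemma 4.5 are of Arnoux–Rauzy type [17]. Lemma 4.6 is a variant of the Fine–Wilf argument [18], whose parameterized versions appear in [19, 20]. We prove the forms we need.

## 3 Problem Setting

**Data and augmentation.** Let $G$ be a non-trivial finite group with identity $e$. The training set is split into fixed batches, possibly of size one. Let $\mathcal A$ be the set of pairs consisting of a group element and a batch, each pair standing for the transformed batch. The group acts freely on $\mathcal A$ by left multiplication, and letter by letter on words over $\mathcal A$.

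**Network and loss.** As in [1], $G$ acts by orthogonal maps $\bar g$ on a finite-dimensional parameter space $\mathcal H$. Parameters in the fixed subspace $\mathcal E$ give equivariant networks, and the batch losses satisfy

$$\ell_{ga}(\bar g\theta)=\ell_a(\theta),\qquad g\in G,\ a\in\mathcal A. \tag{1}$$

The projection onto $\mathcal E^\perp$ is $P_\perp=I-|G|^{-1}\sum_g\bar g$. The non-equivariant loss of [1] is $L_{\mathcal E^\perp}(\theta)=(P_\perp\theta)^\top H\,P_\perp\theta$, where $H\succ0$ is the Hessian at the minimum. It is comparable to $\|P_\perp\theta\|^2$.

Fix $0<\mu<\beta$. A *problem* consists of a space $\mathcal H$ with such an action, $C^2$ losses satisfying (1), and an initial point $\theta_0$, subject to

$$\mu I\preceq\nabla^2\ell_a\preceq\beta I,\qquad \|\nabla\ell_a(0)\|\le\mu,\qquad\|\theta_0\|\le1. \tag{2}$$

The last two conditions only fix the scale. An example is cross-entropy with weight decay, for a network linearized at an equivariant point.

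**Learning algorithm.** Fix a learning rate $0<\eta\le1/\beta$ and put $q=1-\eta\mu$. Given a *schedule* $a_1,\dots,a_S\in\mathcal A$, SGD computes

$$\theta_t=F_{a_t}(\theta_{t-1}),\qquad F_a(\theta)=\theta-\eta\nabla\ell_a(\theta).$$

By (1) and (2), the maps $F_a$ are $q$-Lipschitz, map the unit ball into itself, and satisfy $F_{ga}\circ\bar g=\bar g\circ F_a$.

**Weight averaging.** A *design* is a schedule together with real weights $w_0,\dots,w_S$ of sum one, all chosen before training. Its output and its error are

$$\bar\theta=\sum_{t=0}^Sw_t\theta_t,\qquad \operatorname{err}=\sup_{\text{problems}}\|P_\perp\bar\theta\|.$$

Non-negative weights always give $\operatorname{err}\le1$. SWA is the *uniform window* with burn-in $t_0$ and length $T$. Here $S=t_0+T$, and $w_t=1/T$ for $t_0<t\le S$.

**Epoch schedules.** Our lower bounds hold for all schedules, while our constructions have a special form. Fix any word $\omega\in\mathcal A^n$ with $n\ge1$. An *epoch schedule* is a concatenation $g_1\omega,\,g_2\omega,\dots$ with $g_i\in G$. For instance, $\omega$ may be one pass through the original data, or one pass through all of $\mathcal A$.

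Unless stated otherwise, $c,C,p$ denote positive constants depending only on $G$, $|\mathcal A|$, $\eta\mu$ and $\eta\beta$. The values of $c$ and $C$ may change from line to line.

## 4 Theoretical Results

### 4.1 Equivariance and word statistics

We treat the initial point as part of the schedule. Enlarge the alphabet to $\mathcal A_*=\mathcal A\sqcup\{*_g:g\in G\}$, with $h*_g=*_{hg}$, and set $a_t=*_e$ for $t\le0$. The history of length $k$ at time $t$ is

$$u_t^k=(a_{t-k+1},\dots,a_t).$$

For a design and a word $u\in\mathcal A_*^k$, define

$$\nu_k(u)=\sum_{t:\,u_t^k=u}w_t,\qquad \nu_k^G(u)=\frac1{|G|}\sum_g\nu_k(gu),\qquad \Delta_k=\|\nu_k-\nu_k^G\|_1.$$

Thus $\Delta_k=0$ means that $\nu_k$ is invariant. Taking marginals, it implies $\Delta_j=0$ for $j\le k$. For any map $f:\mathcal A_*^k\to\mathcal H$ with $f(gu)=\bar gf(u)$, we have

$$P_\perp\sum_tw_tf(u_t^k)=\sum_u(\nu_k-\nu_k^G)(u)\,f(u). \tag{3}$$

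**Lemma 4.1.** *Every design satisfies $\operatorname{err}\le\sum_{k=1}^{S+1}q^{k-1}\Delta_k$. If the weights are non-negative and $\Delta_k=0$, then $\operatorname{err}\le q^k$.*

*Proof.* Let $F_{*_g}$ be the constant map with value $\bar g\theta_0$. The three properties of the maps $F_a$ then hold on all of $\mathcal A_*$. For $u=(u_1,\dots,u_k)$, put

$$\Phi(u)=F_{u_k}\circ\dots\circ F_{u_1}(0),\qquad D(u)=\Phi(u)-\Phi(u_2,\dots,u_k),$$

with $\Phi=0$ on the empty word. Both maps are equivariant, and $\|D(u)\|\le q^{k-1}\|F_{u_1}(0)\|\le q^{k-1}$. Since $\theta_t=\Phi(u_t^{S+1})=\sum_{k=1}^{S+1}D(u_t^k)$, the first claim follows from (3).

For the second, $\|\theta_t-\Phi(u_t^k)\|\le q^k$ because all iterates lie in the unit ball. By (3), $\sum_tw_t\Phi(u_t^k)$ lies in $\mathcal E$. ∎

The converse rests on the fact that SGD can store an arbitrary function of its last $k$ batches, at nearly the largest possible scale $q^k$. Let $\mathbb R^G$ carry the regular action $(\bar gy)(h)=y(g^{-1}h)$.

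**Lemma 4.2.** *There are a representation $X$ and numbers $\delta_k\ge ck^{-p}q^k$ with the following property. For every $k\ge1$ and every $\phi:\mathcal A_*^k\to[-1,1]$, there is a problem on $X\oplus\mathbb R^G$ whose iterates $\theta_t=(x_t,y_t)$ satisfy*

$$y_t(h)=\delta_k\,\phi(h^{-1}u_t^k)$$

*for every schedule, every $t\ge0$ and every $h\in G$.*

*Proof.* See Appendix A. ∎

**Proposition 4.3.** *Every design satisfies*

$$c\,\sup_{k\ge1}k^{-p}q^k\Delta_k\ \le\ \operatorname{err}\ \le\ \sum_{k=1}^{S+1}q^{k-1}\Delta_k.$$

*For every random design with $S$ steps and every $k$, some problem has*

$$\mathbb E\|P_\perp\bar\theta\|^2\ge\frac{\delta_k^2\,\mathbb E\Delta_k^2}{|G|(S+1)}.$$

*Proof.* In the problem of Lemma 4.2, $\bar y(h)=\delta_k\sum_u\nu_k(hu)\phi(u)$. Hence

$$(P_\perp\bar y)(e)=\delta_k\sum_u(\nu_k-\nu_k^G)(u)\,\phi(u).$$

Taking $\phi=\operatorname{sign}(\nu_k-\nu_k^G)$ gives the lower bound. The upper bound is Lemma 4.1.

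For a random design, let the values of $\phi$ be independent uniform signs. The mean square of the last display is $\delta_k^2\,\mathbb E\|\nu_k-\nu_k^G\|_2^2$, and some fixed $\phi$ achieves at least this value. The vector $\nu_k-\nu_k^G$ has at most $|G|(S+1)$ non-zero entries, so Cauchy–Schwarz finishes the proof. ∎

It remains to find the largest $k$ for which $\nu_k$ can be invariant.

### 4.2 Uniform windows

Let $W_j$ denote the support of $\nu_j$. In particular, $W_1$ is the set of batches used in the window.

**Lemma 4.4.** *For a uniform window, either $\Delta_k\ge1/T$ or $\Delta_k=0$. In the second case,*

$$t_0\ge k-1\qquad\text{and}\qquad T\ge|W_k|\ge|W_1|+(k-1)\chi.$$

*Proof.* The values of $\nu_k$ are multiples of $1/T$. If two values on one orbit differ, then $\Delta_k\ge1/T$.

Now let $\Delta_k=0$. No history in the window contains $*_e$, since its translates never occur. Applied to $u^k_{t_0+1}$, this gives $t_0\ge k-1$.

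Fix $2\le j\le k$. Deleting the first or the last letter maps $\nu_j$ to two invariant measures. Their difference is $1/T$ times the difference of the point masses at $u_{t_0+T}^{j-1}$ and $u_{t_0}^{j-1}$. No word is fixed by $G$, so these two words coincide.

Consider the directed graph with vertex set $W_{j-1}$ in which each word of $W_j$ is an edge from its prefix to its suffix. The window traces a closed walk through all vertices and edges, so the graph is connected. The group acts freely on its vertices and edges. A spanning tree of the quotient graph therefore omits

$$r=\frac{|W_j|-|W_{j-1}|}{|G|}+1$$

edges. Lift this tree to a tree $\tau$, whose translates $g\tau$ partition the vertices. For the $i$-th omitted edge there is $s_i\in G$ such that its lifts join $g\tau$ to $gs_i\tau$, for $g\in G$. By connectedness, $s_1,\dots,s_r$ generate $G$. Thus $r\ge d$, which says $|W_j|-|W_{j-1}|\ge\chi$. Summing over $j$ gives the claim. ∎

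This bound can be attained.

**Lemma 4.5.** *Let $T$ be a multiple of $n|G|$, and let $m\ge1$ satisfy $T\ge n|G|+nm\chi$. There is an epoch schedule of period $T$ for which every uniform window of length $T$ has $\Delta_k=0$ for all $k\le\min(t_0,nm)+1$.*

*Proof.* Choose generators $s_1,\dots,s_d$ and put $m_1=1$. If $d\ge2$, choose integers $m_2,\dots,m_d\ge m$ with $\sum_{j=1}^dm_j=T/(n|G|)$. Let *block $j$* be the sequence $(s_j,s_1,\dots,s_1)$ of length $m_j$. Its product is $h_j=s_js_1^{m_j-1}$.

The elements $h_j$ generate $G$. The directed graph on $G$ with edges $(g,j):g\to gh_j$ is therefore connected, and all its in-degrees and out-degrees equal $d$. Take an Euler circuit from $e$, replace each edge $(g,j)$ by block $j$, and repeat periodically in both directions. Use the resulting sequence as the increments $g_{i-1}^{-1}g_i$, with $g_0=e$. Then $(g_i)$ has period $|G|\sum_jm_j$. This equals $T/n$ if $d\ge2$ and divides $T/n$ if $d=1$.

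Every block either equals $(s_1)$ or ends in at least $m-1$ copies of $s_1$. So the $m-1$ increments preceding any block all equal $s_1$. Suppose that epoch $i$ is at position $r$ in the block of the edge $(g,j)$. Then $g_i=gs_js_1^{r-1}$, and the last $m$ increments depend only on $(j,r)$. Hence

$$(g_{i-m},\dots,g_i)=g\cdot z_{j,r}$$

for a tuple $z_{j,r}$ independent of $g$. Each triple $(g,j,r)$ occurs once per circuit. The multiset of these tuples over any $T/n$ consecutive epochs is therefore invariant.

At a fixed position within epoch $i$, the last $nm+1$ batches are an equivariant function of this tuple. So the histories of length at most $nm+1$ have invariant statistics over any $T$ consecutive steps of the two-sided schedule. For $k\le t_0+1$, the histories in the window involve only positive times, and thus agree with those of the two-sided schedule. ∎

### 4.3 Arbitrary weights

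Free weights can discard iterates. It then suffices that the schedule contain all translates of one long word, and the question is how much these translates can overlap.

Call $(r,g)$, with $r\ge1$, a *twisted period* of $u\in\mathcal A^k$ if $u_{i+r}=gu_i$ for $1\le i\le k-r$. The condition is vacuous for $r\ge k$.

**Lemma 4.6.** *Let $(r_0,s)$ be a twisted period of $u$ with $r_0$ minimal. Every twisted period $(r,g)$ with $r+r_0<k$ has $g\in\langle s\rangle$.*

*Proof.* We use induction on $r$. If $r=r_0$, then $gu_1=su_1$, so $g=s$ by freeness.

Let $r>r_0$. Computing $u_{1+r+r_0}$ in two ways gives $gs=sg$. Take $i\ge1$ with $i+r-r_0\le k$. If $i+r\le k$, then

$$u_{i+r-r_0}=s^{-1}u_{i+r}=s^{-1}gu_i.$$

Otherwise $i>k-r>r_0$, and

$$u_{i+r-r_0}=gu_{i-r_0}=gs^{-1}u_i.$$

So $(r-r_0,s^{-1}g)$ is a twisted period, and $s^{-1}g\in\langle s\rangle$ by induction. ∎

**Lemma 4.7.** *Every design with $S<\iota k$ has $\Delta_k\ge1/|G|$.*

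*Proof.* Suppose that a whole orbit $Gu$ occurs among $u_0^k,\dots,u_S^k$. Since $*_g$ never occurs for $g\ne e$, we have $u\in\mathcal A^k$. Choose times $k\le t_1<\dots<t_{|G|}\le S$ with $u^k_{t_j}=h_ju$, where the $h_j$ enumerate $G$. Put $r_j=t_{j+1}-t_j$.

Comparing overlaps shows that $(r_j,h_j^{-1}h_{j+1})$ is a twisted period of $u$. With $(r_0,s)$ as in Lemma 4.6, every gap satisfies $r_j\ge r_0$. The coset $h_j\langle s\rangle$ changes at least $\iota-1$ times, and at each change Lemma 4.6 gives $r_j\ge k-r_0$.

Select $\iota-1$ of these gaps. Since $|G|\ge2\iota$, we can pair them with $\iota-1$ other gaps. Each pair has total length at least $k$, so $S\ge k+(\iota-1)k$. This is a contradiction.

Thus every orbit $O$ contains a word at which $\nu_k$ vanishes. That word contributes $|\nu_k(O)|/|G|$ to $\Delta_k$. The claim follows from $\sum_O\nu_k(O)=1$. ∎

**Lemma 4.8.** *Let $J=|G|/\iota$, $m\ge1$ and $S\ge n\iota(m+J-1)$. There are an epoch schedule and $|G|$ checkpoints among its first $S$ steps whose equally weighted mean has $\Delta_{nm}=0$.*

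*Proof.* Take $s$ of order $J$, and representatives $h_1,\dots,h_\iota$ of the left cosets of $\langle s\rangle$. Run $\iota$ phases in succession. Phase $j$ consists of the epochs $h_js^i\omega$ for $i=1,\dots,m+J-1$, with a checkpoint after each epoch $i\ge m$. The history of length $nm$ at such a checkpoint is

$$h_js^{i-m}\cdot(s\omega,s^2\omega,\dots,s^m\omega).$$

The prefactor runs through $G$ exactly once. ∎

### 4.4 Main theoretical result

We can now combine the lemmas. The standing assumptions are:

- The group is finite and non-trivial, and each step uses one transformed batch.
- The losses satisfy (1) and (2), and the learning rate is a constant $\eta\le1/\beta$.
- The schedule and the weights are chosen before training.

**Theorem 4.9.** *Fix any epoch $\omega$ of length $n$.*

*(a) Consider SWA with burn-in $t_0$ and window length $T$. Put $\kappa=\min(t_0,T/\chi)$, where $T/0=\infty$. Every schedule satisfies*

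$$\operatorname{err}\ge c\,T^{-1}(\kappa+2)^{-p}\,q^{\kappa}.$$

*If $n|G|$ divides $T$, some epoch schedule satisfies $\operatorname{err}\le q^{\kappa-n}$.*

*(b) Every design with $S\ge1$ steps and arbitrary real weights satisfies*

$$\operatorname{err}\ge c\,S^{-p}\,q^{S/\iota}.$$

*Some epoch schedule, with the mean of at most $|G|$ checkpoints, satisfies $\operatorname{err}\le q^{S/\iota-n|G|}$.*

*Proof.* (a) Let $k=\lfloor\kappa\rfloor+2$. Then $k-1>\kappa$, so Lemma 4.4 gives $\Delta_k\ge1/T$. Proposition 4.3 yields the lower bound.

For the upper bound with $\chi>0$, put $m=\lceil T/(n\chi)\rceil-1$, so that $nm\ge T/\chi-n$. If $m=0$, the claim follows from $\operatorname{err}\le1$. Otherwise, $nm\chi<T$ and both numbers are multiples of $n|G|$. Lemmas 4.5 and 4.1 then give $\operatorname{err}\le q^{\min(t_0,nm)}\le q^{\kappa-n}$. If $\chi=0$, use the same lemmas with $m=t_0+1$.

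(b) For the lower bound, apply Lemma 4.7 and Proposition 4.3 with $k=\lfloor S/\iota\rfloor+1$. For the upper bound, put $m=\lfloor S/(n\iota)\rfloor-J+1$, so that $nm\ge S/\iota-n|G|$. If $m\le0$, the claim is trivial. Otherwise apply Lemmas 4.8 and 4.1. ∎

**Corollary 4.10.** *With a total budget of $S$ steps, the smallest achievable error is*

$$q^{\,S/(1+\chi)+O(\log S)}\ \text{ for SWA},\qquad q^{\,S/\iota+O(\log S)}\ \text{ for arbitrary weights}.$$

*The same holds for the worst-case root-mean-square error of random designs. Moreover, the error of SWA can tend to zero as $t_0\to\infty$ with $T$ fixed if and only if $G$ is cyclic.*

*Proof.* If $t_0+T\le S$, then $\kappa\le S/(1+\chi)$. Hence $\Delta_k\ge1/S$ for every uniform window, with the common value $k=\lfloor S/(1+\chi)\rfloor+2$. Similarly, $\Delta_k\ge1/|G|$ for every design when $k=\lfloor S/\iota\rfloor+1$. Proposition 4.3 now gives all the lower bounds, including the randomized ones.

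For the SWA upper bound, let $T$ be the least positive multiple of $n|G|$ that is at least $\chi S/(1+\chi)$, and let $t_0=S-T$. Then $\kappa\ge S/(1+\chi)-n|G|$, and Theorem 4.9(a) applies for large $S$. The other upper bound is Theorem 4.9(b). The last claim follows from Theorem 4.9(a), since $\chi=0$ exactly for cyclic groups. ∎

*Remark.* One could instead average the gradient over a whole orbit in each step. At the same learning rate, this guarantees error $q^{S/|G|}$ after $S$ batch gradients. Since $\iota\le|G|/2$, the design of Lemma 4.8 improves this exponent for every group. For non-cyclic groups $1+\chi>|G|$, so no order lets a uniform window match it.

*Remark.* The distinction between groups is invisible in a quadratic model with additive noise, $F_a(\theta)=A\theta+v_a$, which is the discrete analogue of the model in [1]. The mean over a periodic orbit is then $(I-A)^{-1}$ applied to the mean of the $v_{a_t}$. It lies in $\mathcal E$ as soon as all batches are used equally often.

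### 4.5 Non-convex losses and typical problems

Near an equivariant minimum, the constructions do not need convexity of the batch losses.

**Proposition 4.11.** *Let the losses satisfy (1) and be $C^2$ near $\theta_*\in\mathcal E$. Suppose that their mean $L$ has $\nabla L(\theta_*)=0$ and $\nabla^2L(\theta_*)\succ\mu I$. Let $\omega$ list every element of $\mathcal A$ once. There are $\rho,\eta_0,C>0$, depending on the losses, such that the following holds for $\eta\le\eta_0$ and $\|\theta_0-\theta_*\|\le\rho$. The averages of Lemma 4.5, with $t_0\ge nm$, and of Lemma 4.8 satisfy*

$$\|P_\perp\bar\theta\|\le2\rho\,q^{nm},\qquad\|\bar\theta-\theta_*\|\le C\eta+\rho\,q^{nm}.$$

*Proof.* Since $\theta_*\in\mathcal E$, we may assume $\theta_*=0$. Choose $\rho$ and $\mu'>\mu$ so that, on a neighbourhood of the closed ball $B_{2\rho}$, the losses are $C^2$ and $\nabla^2L\succeq\mu'I$. For small $\eta$, an epoch started in $B_\rho$ moves by $O(\eta)$ and stays in $B_{2\rho}$. Each initial part of an epoch is then a $2$-Lipschitz map on $B_\rho$.

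Let $E_g$ be the map performed by the epoch $g\omega$, which also lists $\mathcal A$ once. By the chain rule and uniform continuity of the Hessians,

$$DE_g(\theta)=I-n\eta\nabla^2L(\theta)+o(\eta)$$

uniformly on $B_\rho$. For small $\eta$, the Lipschitz constant of $E_g$ on $B_\rho$ is therefore at most $1-n\eta\mu\le q^n$. Also $E_g(0)=-n\eta\nabla L(0)+O(\eta^2)=O(\eta^2)$. Hence $E_g$ maps $B_\rho$ into itself, and $\|\theta_{ni}\|\le\rho q^{ni}+O(\eta)$ uniformly in $i$. Every averaged iterate follows at least $m$ full epochs, which gives the second bound.

For an averaged iterate in epoch $i$ of Lemma 4.5, restart SGD from $0$ at the beginning of epoch $i-m$. This changes the iterate by at most $2\rho q^{nm}$. At each fixed position within the epoch, the restarted iterate is an equivariant function of $(g_{i-m},\dots,g_i)$. These tuples form an invariant multiset, so the mean of the restarted iterates lies in $\mathcal E$. For Lemma 4.8, restart $m$ epochs before each checkpoint and argue in the same way. ∎

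In the local regime of [1], with sufficient burn-in, the $1/T$ decay of $L_{\mathcal E^\perp}(\bar\theta)$ thus becomes $O(q^{2T/\chi})$ for non-cyclic groups. For cyclic groups, it vanishes as $t_0\to\infty$ with $T$ fixed.

The losses in Lemma 4.2 are specially constructed. However, the failure of exact equivariance for non-cyclic groups also occurs for ordinary quadratic losses.

**Proposition 4.12.** *Let $G$ be non-cyclic, and fix a schedule of period $T$. Let $\mathcal H=(\mathbb R^M)^G$ carry the regular action, with $M\ge T/\chi+2$. For Lebesgue-almost every problem on $\mathcal H$ with quadratic losses,*

$$\bar\theta_\infty:=\lim_{S\to\infty}\frac1S\sum_{t=1}^S\theta_t\notin\mathcal E.$$

*Proof.* Write $F_a(\theta)=A_a\theta+v_a$ with $A_a$ symmetric. The families with $A_{ga}=\bar gA_a\bar g^{-1}$ and $v_{ga}=\bar gv_a$ form a vector space, in which (2) defines a set with non-empty interior. On the open set $\max_a\|A_a\|<1$, SGD converges to a unique periodic orbit. Its mean is a rational function of $(A,v)$, and equals

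$$\bar\theta_\infty=\sum_{j\ge1}\sum_{u\in\mathcal A^j}\nu_j(u)\,A_{u_j}\cdots A_{u_2}v_{u_1},$$

where $\nu_j$ is taken over one period of the two-sided schedule. It suffices to show that $P_\perp\bar\theta_\infty$ is not identically zero.

Put $k=\lfloor T/\chi\rfloor+2\le M$. By Lemma 4.4, some word $u^\circ$ has $\nu_k(u^\circ)\ne\nu_k^G(u^\circ)$. In the standard basis $(\mathbf e_i)$ of $\mathbb R^M$, define

$$Q_a=\sum_{2\le i\le k,\ u^\circ_i=a}(\mathbf e_i\mathbf e_{i-1}^\top+\mathbf e_{i-1}\mathbf e_i^\top),\qquad f_a=\mathbf 1[a=u_1^\circ]\,\mathbf e_1.$$

On a path with $k$ vertices, only one walk of $k-1$ steps leads from the first vertex to the last. Therefore $\mathbf e_k^\top Q_{u_k}\cdots Q_{u_2}f_{u_1}=\mathbf 1[u=u^\circ]$.

On the copy of $\mathbb R^M$ indexed by $h$, set $A_a=zQ_{h^{-1}a}$ and $v_a=f_{h^{-1}a}$, with $z$ small. This family is equivariant. By (3), the coefficient of $z^{k-1}$ in coordinate $k$ of the copy $h=e$ of $P_\perp\bar\theta_\infty$ is $(\nu_k-\nu_k^G)(u^\circ)\ne0$. ∎

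## 5 Examples

The following are exact computations. We report no numerical experiments.

**Common groups.** Table 1 includes the cyclic and polyhedral groups used in [1]. For $C_4$, an optimal design rotates the data by a further quarter turn in each epoch and averages the last four epochs.

| Group | Order | $d$ | SWA: $1+\chi$ | Arbitrary weights: $\iota$ |
|---|---|---|---|---|
| Cyclic | any | 1 | 1 | 1 |
| Two flips, $C_2^2$ | 4 | 2 | 5 | 2 |
| Symmetries of the square | 8 | 2 | 9 | 2 |
| Three flips, $C_2^3$ | 8 | 3 | 17 | 4 |
| Tetrahedral rotations | 12 | 2 | 13 | 4 |
| Octahedral rotations | 24 | 2 | 25 | 6 |
| Icosahedral rotations | 60 | 2 | 61 | 12 |

*Table 1. Asymptotic number of steps needed to reduce the error by a factor $q$.*

**Horizontal and vertical flips.** Write $C_2^2=\{e,h,v,r\}$ with $r=hv$. Lemma 4.5 with $m=2$ gives the periodic sequence of epochs

$$h,\ r,\ v,\ r,\ h,\ e,\ v,\ r,\ v,\ e,\ h,\ e.$$

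Its twelve cyclic triples are exactly the orbits of $(e,h,e)$, $(e,h,r)$ and $(e,v,r)$. If $\omega$ is one pass through the original data, then $T=12n$, $|W_1|=4n$ and $k=2n+1$. This gives equality in the bound on $T$ in Lemma 4.4.

**Random reshuffling.** Sampling without replacement does not improve the worst-case rate $1/T$. Let $n=|\mathcal A|\ge3$, and let the epochs be independent uniform permutations of $\mathcal A$. Average over $T/n$ whole epochs after the first. Fix $a\in\mathcal A$ and $g\ne e$, and apply Lemma 4.2 to the indicator of the word $(a,a)$. Then

$$\bar y(e)-\bar y(g)=\frac{\delta_2}{T}\sum_{i=1}^{T/n}Z_i.$$

Here $Z_i=1$ if the $i$-th epoch boundary reads $(a,a)$, $Z_i=-1$ if it reads $(ga,ga)$, and $Z_i=0$ otherwise. These variables are centred, non-adjacent ones are independent, and

$$\mathbb EZ_i^2=\frac2{n^2},\qquad\mathbb EZ_iZ_{i+1}=-\frac2{n^3(n-1)}.$$

Hence $\mathbb E(\sum_iZ_i)^2\ge4T/(3n^3)$. It follows that $\mathbb E\|P_\perp\bar\theta\|^2\ge c/T$ on one fixed problem.

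**A single shuffle.** Repeating one permutation of $\mathcal A$ gives $|W_2|=|W_1|$. For non-cyclic $G$, Lemma 4.4 applied to one period yields $\Delta_2\ge1/|\mathcal A|$. Every window of whole epochs after the first has the same $\nu_2$. By Proposition 4.3, its error stays bounded away from zero, however long the window is.

## 6 Conclusion

The $1/T$ equivariance rate of weight averaging is a consequence of random sampling. With a suitable order, one run approaches the equivariant subspace exponentially fast, without knowledge of that subspace. The optimal exponent is set by the order and number of generators of the group for uniform windows, and by the index of its largest cyclic subgroup for arbitrary weights.

The results require repeated use of fixed batches and contracting dynamics, so they do not cover flat directions of the loss. The sharp lower bounds are worst-case over smooth, strongly convex losses, and a particular architecture may do better. Adaptive schedules, continuous groups, and the effect of these orders on test accuracy remain to be studied.

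## References

[1] L. Huang, A. Flinth, J. E. Gerken. Boosting data augmentation with stochastic weight averaging. arXiv:2608.14373, 2026.

[2] J. E. Gerken, P. Kessel. Emergent equivariance in deep ensembles. ICML, 2024.

[3] O. Nordenfors, A. Flinth. Ensembles provably learn equivariance through data augmentation. arXiv:2410.01452, 2024.

[4] P. Izmailov, D. Podoprikhin, T. Garipov, D. Vetrov, A. G. Wilson. Averaging weights leads to wider optima and better generalization. UAI, 2018.

[5] H. Klintebäck, C. Ortner, L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.

[6] B. Tahmasebi, M. Weber. Achieving approximate symmetry is exponentially easier than exact symmetry. arXiv:2512.11855, 2025.

[7] B. Tahmasebi, M. Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026.

[8] M. Dong, A. Flinth, J. E. Gerken. Equivariance and augmentation for Bayesian neural networks. arXiv:2606.26273, 2026.

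[9] K. Jordan. 94% on CIFAR-10 in 3.29 seconds on a single GPU. arXiv:2404.00498, 2024.

[10] Y. Lu, S. Y. Meng, C. De Sa. A general analysis of example-selection for stochastic gradient descent. ICLR, 2022.

[11] S. Rajput, K. Lee, D. Papailiopoulos. Permutation-based SGD: is random optimal? arXiv:2102.09718, 2021.

[12] P.-L. Buono, M. Golubitsky. Models of central pattern generators for quadruped locomotion I. Primary gaits. *J. Math. Biol.* 42, 2001.

[13] P. Ashwin, I. Melbourne. Symmetry groups of attractors. *Arch. Rational Mech. Anal.* 126, 1994.

[14] O. Schreier. Die Untergruppen der freien Gruppen. *Abh. Math. Sem. Univ. Hamburg* 5, 1927.

[15] R. Tijdeman. On the minimal complexity of infinite words. *Indag. Math.* 10, 1999.

[16] V. Berthé, C. De Felice, F. Dolce, J. Leroy, D. Perrin, C. Reutenauer, G. Rindone. Acyclic, connected and tree sets. *Monatsh. Math.* 176, 2015.

[17] P. Arnoux, G. Rauzy. Représentation géométrique de suites de complexité $2n+1$. *Bull. Soc. Math. France* 119, 1991.

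[18] N. J. Fine, H. S. Wilf. Uniqueness theorems for periodic functions. *Proc. Amer. Math. Soc.* 16, 1965.

[19] A. Apostolico, R. Giancarlo. Periodicity and repetitions in parameterized strings. *Discrete Appl. Math.* 156, 2008.

[20] R. Hamai, Y. Nakashima, S. Inenaga. The parameterized periodicity lemma. arXiv:2608.21912, 2026.

## A Proof of Lemma 4.2

The component $x$ will record the history through a linear recursion. The component $y$ will read this record without disturbing it.

**Choice of contraction rates.** Let $\mathcal K$ be the set of power series $f(z)=1+\sum_{j\ge1}\alpha_jz^j$ with $\alpha_j\in\{0,\pm1\}$. It is compact in the product topology, and each map $f\mapsto f^{(i)}(q)$ is continuous. No element of $\mathcal K$ vanishes to infinite order at $q$, so the open sets $\{f:f^{(i)}(q)\ne0\}$ cover $\mathcal K$. By compactness, there is $N$ with

$$\max_{0\le i\le N}|f^{(i)}(q)|\ge c\qquad\text{for all }f\in\mathcal K.$$

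The derivatives of order $N+1$ are uniformly bounded on $[0,q]$. For $s=1,\dots,N+1$ and small $\varepsilon>0$, Taylor's formula gives

$$f(q-s\varepsilon)=\sum_{i=0}^Ns^i\,\frac{(-\varepsilon)^if^{(i)}(q)}{i!}+O(\varepsilon^{N+1}),$$

uniformly in $f$. The Vandermonde matrix $(s^i)$ is invertible. Hence there is $\varepsilon_0>0$ such that

$$\max_s|f(q-s\varepsilon)|\ge c\,\varepsilon^N\qquad\text{for }f\in\mathcal K,\ 0<\varepsilon\le\varepsilon_0. \tag{4}$$

Decrease $\varepsilon_0$ until $(N+2)\varepsilon_0\le\min\{q/2,\ \eta(\beta-\mu)\}$. Put $\varepsilon=\varepsilon_0/k$ and $\lambda_s=q-s\varepsilon$. Then

$$1-\eta\beta+\varepsilon\le\lambda_s\le q-\varepsilon,\qquad\lambda_s^k\ge q^k\Big(1-\frac1{2k}\Big)^k\ge\frac{q^k}2. \tag{5}$$

**Recording the history.** Let $X=(\mathbb R^{\mathcal A_*})^{N+1}$, with $G$ permuting the coordinates in each block. Let $\Lambda$ multiply block $s$ by $\lambda_s$. For $a\in\mathcal A_*$, put $v_a=\gamma(\mathbf e_a,\dots,\mathbf e_a)$, with $\gamma>0$ chosen so that $\|v_a\|=(1-q)/2$. Encode a left-infinite word $b=(\dots,b_{-1},b_0)$ by

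$$x(b)=\sum_{j\ge0}\Lambda^jv_{b_{-j}},\qquad\|x(b)\|\le\tfrac12.$$

For $u\in\mathcal A_*^k$, let $K_u$ be the set of points $x(b)$ such that $b$ ends in $u$. Then $\bar gK_u=K_{gu}$.

Suppose that the most recent disagreement of $b$ and $b'$ is at position $-j$, with $j<k$. In block $s$, the coordinate of $x(b)-x(b')$ indexed by $b_{-j}$ equals $\gamma\lambda_s^jf(\lambda_s)$, for some $f\in\mathcal K$ independent of $s$. By (4) and (5), distinct sets $K_u$ are at distance at least

$$\sigma:=c\,k^{-N}q^k.$$

**Reading the history.** For $u\in\mathcal A_*^k$, $a\in\mathcal A$ and $h\in G$, define

$$\psi_{a,h}(u)=\phi\big(h^{-1}(u_2,\dots,u_k,a)\big)-\lambda_1\phi(h^{-1}u).$$

Take the function on $X$ that equals $\psi_{a,h}(u)$ on the open $\sigma/2$-neighbourhood of each $K_u$ and vanishes elsewhere. Convolve it with a fixed smooth radial mollifier, rescaled to radius $\sigma/4$, and call the result $\Psi_{a,h}$. This function is constant, with value $\psi_{a,h}(u)$, near $K_u$. It also satisfies

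$$|\Psi_{a,h}|\le2,\qquad\|\nabla^i\Psi_{a,h}\|\le C\sigma^{-i}\ \ (i=1,2),\qquad\Psi_{ga,gh}(\bar gx)=\Psi_{a,h}(x).$$

Fix $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(z)=z$ on $[-2,2]$. For $\delta>0$, set

$$V_a(x,y)=\delta\sigma\sum_{h\in G}\Psi_{a,h}(x)\,\zeta\big(y(h)/\sigma\big),$$

$$\eta\,\ell_a(x,y)=\tfrac12x^\top(I-\Lambda)x-v_a^\top x+\tfrac12(1-\lambda_1)\|y\|^2-V_a(x,y).$$

These losses are smooth and satisfy (1). Their SGD maps are

$$F_a(x,y)=\big(\Lambda x+v_a+\nabla_xV_a,\ \lambda_1y+\nabla_yV_a\big).$$

We have $\|\nabla^2V_a\|\le C\delta/\sigma$. Choose $\delta=\delta_k=c'\varepsilon\sigma$, with $c'>0$ independent of $k$ and $\phi$, and so small that

$$\|\nabla^2V_a\|\le\varepsilon,\qquad\delta\le\sigma,\qquad4\delta\sqrt{|G|}\le1-q.$$

Then $\delta_k\ge ck^{-p}q^k$ with $p=N+1$. By (5), the spectrum of $DF_a$ lies in $[1-\eta\beta,q]$, which is the Hessian condition in (2). Since $\zeta(0)=0$, we also have

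$$\eta\|\nabla\ell_a(0)\|\le\|v_a\|+2\delta\sqrt{|G|}\le1-q=\eta\mu.$$

Initialize at $x_0=x(\dots,*_e,*_e)$ and $y_0(h)=\delta\phi(h^{-1}u_0^k)$. This point is independent of the schedule and has norm at most one. So (2) holds.

**The trajectory.** We claim that $x_t=x(\dots,a_{t-1},a_t)$ and $y_t(h)=\delta\phi(h^{-1}u_t^k)$ for all $t\ge0$. This holds at $t=0$. If it holds at time $t$, then $x_t\in K_{u_t^k}$ and $|y_t(h)|\le\sigma$. At $(x_t,y_t)$ we therefore have $\nabla_xV_a=0$ and $\partial V_a/\partial y(h)=\delta\psi_{a,h}(u_t^k)$. It follows that $x_{t+1}=\Lambda x_t+v_{a_{t+1}}$ and

$$y_{t+1}(h)=\lambda_1\delta\,\phi(h^{-1}u_t^k)+\delta\,\psi_{a_{t+1},h}(u_t^k)=\delta\,\phi(h^{-1}u_{t+1}^k).$$

This completes the induction. ∎
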